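# PARTITIONED QUANTILE REGRESSION WHEN THE NUISANCE IS SMOOTH IN UNKNOWN PLACES

Claude

*Autonomous unpublished manuscript*

Local partitioned quantile regression (Zhang, 2017, *Econometric Theory* 33, 1081–1120) estimates marginal effects in the presence of a nuisance function that is smooth everywhere. We determine how far this requirement can be relaxed when the local Hölder exponent of the nuisance is a Lipschitz function known only to lie in a given family. We assume a covariate density bounded above and below, a Hölder error density, and a joint density that is smooth and positive at the quantile. For every family, one explicit index gives the minimax rate up to logarithms. A second index decides, except at its critical value, whether an estimator can have both the oracle rate and a limit law free of the nuisance, uniformly over the model. Suppose that only the distribution of the local exponent $S$ is known, and that its quantile function is suitably Lipschitz. The first index is then the median of the equal mixture of $S$ and $2S$, and the second is $\min\{\max S,\,2\min S\}$. Hence there are models in which the oracle rate is attainable but no estimator attaining it has the oracle property.

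## 1. INTRODUCTION

Consider the quantile regression model

$$Y=\theta(X)+m(Z)+g(X)^\top W+U, \tag{1.1}$$

where $(X,W,Z)\in[0,1]\times[0,1]^p\times[0,1]^d$ and $U$ has conditional $\tau$-quantile zero. Building on Christopeit and Hoderlein (2006), Zhang (2017) estimates $(\theta',g,g')$ at a point and emphasizes two properties. The rate is one-dimensional, and the limit law does not involve $m$. The latter is called the oracle property. Assumptions 3.4 and 3.5(ii) of that paper require $m$ to have smoothness above $3(1+p+d)/2$ on the whole support of $Z$.

The estimating equation behind the method suggests that much less should suffice. A difference of two conditional quantiles at the same $z$ does not depend on $z$, so every region of $z$ identifies the marginal effects. One region where $m$ is smooth ought to be enough. The difficulty is to find it, because a region where $m$ is rough can look smooth in the data while indicating the wrong effect.

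Let $s(z)$ be the Hölder exponent of $m$ near $z$, and suppose that $s$ lies in a known family $\mathfrak S$ of uniformly Lipschitz functions. Define

$$\Phi(s^1,\dots,s^J)=\max_z\ \min\Big\{\max_i s^i(z),\ 2\min_i s^i(z)\Big\}.$$

Let $\sigma_2$ be the infimum of $\Phi$ over pairs from $\mathfrak S$, repetition allowed. Let $\sigma_\infty\le\sigma_2$ be its infimum over all finite collections from $\mathfrak S$. Suppose that $\theta$ and $g$ have smoothness $\alpha$, and that the error density has smoothness $\gamma\in(0,1]$. Under the assumptions of Section 3 we prove the following.

1. Up to logarithms, the minimax rate for $g(x_0)$ is $r_n(\sigma_2)$, where
$$r_n(\sigma)=\max\big\{n^{-\alpha/(2\alpha+1)},\ n^{-(1+\gamma)\sigma/(2\sigma+d)}\big\}.$$
There are corresponding rates for derivatives. The two terms agree at
$$\sigma_c=\frac{\alpha d}{2\alpha\gamma+\gamma+1}.$$

2. The oracle rate and the oracle property can hold together, uniformly, if $\sigma_\infty>\sigma_c$. They cannot if $\sigma_\infty<\sigma_c$.

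3. An estimator that does not use $\mathfrak S$ attains $r_n(\sigma^*)$ up to logarithms. Here $\sigma^*$ is the lower median of the pooled values of $s$ and $2s$. When only the distribution of $s$ is known, and its quantile function is suitably Lipschitz, this rate is minimax.

The explanation is that, at a working exponent $\sigma$, regions are of three kinds. Where $s\ge\sigma$, a fit of smoothness $\sigma$ is accurate and passes a specification test. Where $\sigma/2\le s<\sigma$, the fit may be poor, but then it fails the test. Only where $s<\sigma/2$ can a poor fit pass. The median in item 3 balances the first kind of region against the third, and our lower bounds show that no procedure can do better.

The closest earlier work treats smoothness that does not vary with location. For mean regression, Wahl (2014) obtains the oracle rate when the nuisance has Sobolev smoothness above $\alpha d/(2\alpha+1)$. For quantiles, Horowitz and Lee (2005) prove an oracle property in additive models. Zhong and Wang (2021) obtain root-$n$ normality in a partially linear model when the effective smoothness exceeds half the intrinsic dimension. Lower bounds with Hölder nuisances are given for other models by Robins et al. (2009), Kennedy et al. (2024), and Hou and Li (2026). We know of no earlier characterization of the rate, or of the oracle property, when the location of the smoothness is unknown.

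Several ideas are borrowed. The factor two is the one found in nonparametric testing and adaptive confidence balls (Ingster and Suslina, 2003; Robins and van der Vaart, 2006). Majority rules are used with invalid instruments (Han, 2008; Kang et al., 2016), and Cai and Low (2004) study linear functionals over unions of parameter spaces. Moment-matching priors go back to Lepski, Nemirovski, and Spokoiny (1999). Our argument against the oracle property resembles that of Hirano and Porter (2012).

Section 2 constructs the estimators and Section 3 states the main theorems. Section 4 treats the median rule and gives examples. Section 5 concludes. Proofs are in the Appendix.

## 2. ESTIMATION PROCEDURE

Write $V=(X,W,Z)$, $D=1+p+d$, $g_0=\theta$ and $w_0=1$. Call $a(x,w)=\sum_{j=0}^p g_j(x)w_j$ the *structural part*, so that the conditional quantile is $q=a+m$. Fix $x_0\in[0,1]$. The target is

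$$T=T(a)=g_{j_0}^{(\nu)}(x_0),\qquad 0\le\nu<\alpha,\quad (j_0,\nu)\ne(0,0).$$

The excluded quantity $\theta(x_0)$ is not identified. Put $R_n(\sigma)=r_n(\sigma)^{1-\nu/\alpha}$. The usual one-dimensional rate (Stone, 1980) is $R_n^\circ=n^{-(\alpha-\nu)/(2\alpha+1)}$.

Distances are in the maximum norm. For $t>0$, let $\|\cdot\|_{t,Q}$ be the largest of the suprema on $Q$ of the derivatives of order less than $t$ and the $(t-\lceil t\rceil+1)$-Hölder constants of those of order $\lceil t\rceil-1$. For $t=0$ it is the supremum norm. We omit $Q$ when it is the whole domain.

Fix constants $L$ and $\bar s$. A *profile* is an $L$-Lipschitz function $s:[0,1]^d\to[0,\bar s]$. Write $s_Q=\min_Q s$ and

$$\mathcal H(s)=\{m\text{ measurable}:\ \|m\|_{s_Q,Q}\le L\text{ for every cube }Q\subset[0,1]^d\}.$$

### 2.1. First Stage: One Cell at a Time

Cut $[0,1]^d$ into $k^d$ congruent cubic cells, with $k\le\lceil\log n\rceil$. Choose a working exponent $\sigma\in(0,\alpha d]$ and set

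$$\ell=n^{-1/(2\sigma+d)},\quad \varepsilon=\ell^\sigma,\quad r=r_n(\sigma),\quad h=r^{1/\alpha},\quad b=r^{1/(1+\gamma)},\quad \Lambda=(\log n)^{d+1}.$$

Split the sample into five blocks, one for each step below. We write $n$ for the block size, which affects only constants. Quantile regression on a linear space means minimizing the check loss over a minimal $n^{-1}$-net, in supremum norm, of a ball of large fixed radius in that space. Fix a cell $C$.

**Step 1 (fit).** Let $\mathcal F$ consist of the functions $\sum_j\tilde g_j(x)w_j+\tilde m(z)$ on $[0,1]^{1+p}\times C$ of the following form. Each $\tilde g_j$ is piecewise polynomial of degree less than $\alpha$ on $\lceil\varepsilon^{-1/\alpha}\rceil$ equal intervals. The function $\tilde m$ is piecewise polynomial of degree at most $\bar s$ on $\lceil1/\ell\rceil^d$ equal subcubes of $C$. Obtain $\hat q$ by quantile regression on $\mathcal F$, using the observations with $Z_i\in C$.

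**Step 2 (test).** Define $\mathcal F'\supset\mathcal F$ in the same way with $\lceil1/\ell\rceil^{2d}$ subcubes. Let $\Pi$ be the kernel of the Lebesgue $L^2$ projection on $\mathcal F'$, extended by zero. Put

$$\hat S=\frac1{n(n-1)}\sum_{i\ne i'}\psi_i\psi_{i'}\Pi(V_i,V_{i'}),\qquad \psi_i=1\{Y_i\le\hat q(V_i)\}-\tau .$$

The cell *reports* if $\hat S\le\Lambda^2\varepsilon^2$. Otherwise it is discarded.

**Step 3 (localize).** Let $I\subset[0,1]$ be an interval of length $h$ containing $x_0$, the same for all cells, and let $A=I\times[0,1]^p\times C$. Let $\mathcal A$ be the space of functions $\sum_jP_j(x)w_j$ with polynomials $P_j$ of degree less than $\alpha$. Put $\hat m(z)=\int\hat q\,dx\,dw$. Obtain $\tilde a$ by quantile regression of $Y_i-\hat m(Z_i)$ on $\mathcal A$, using the observations with $V_i\in A$. Set $\tilde q=\tilde a+\hat m$.

**Step 4 (weights).** Cut each side of $A$ into $\lceil b^{-1/D}\rceil$ equal parts. Let $\Pi'$ be the projection kernel of the piecewise polynomials of degree at most $D$ on the resulting boxes. Let $\hat\omega(v)$ be the truncation to $[L^{-2},L^2]$ of

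$$\frac1{2nb}\sum_{V_i\in A}\Pi'(v,V_i)\,1\{|Y_i-\tilde q(V_i)|\le b\}.$$

**Step 5 (correct).** Let $\varphi\in\mathcal A$ satisfy $\int_A\varphi a'=T(a')$ for all $a'\in\mathcal A$. The cell's report is

$$\hat T_C=\int_A\varphi\tilde q+\frac1n\sum_{V_i\in A}\frac{\varphi(V_i)}{\hat\omega(V_i)}\big(\tau-1\{Y_i\le\tilde q(V_i)\}\big).$$

**Remark 2.1.** Step 5 is a standard density-weighted one-step correction; compare Lee (2003). Since $T(1)=0$ and $\varphi$ does not depend on $z$, integration against $\varphi$ removes $m$. This takes the place of the pairwise differences in Zhang (2017).

### 2.2. Second Stage: Combining the Reports

A profile $s$ is *compatible* if every cell with $s_C\ge\sigma$ reports. It *trusts* the cells with $s_C\ge\sigma/2$.

- **Rule I.** Choose a compatible $s\in\mathfrak S$ whose trusted reports have the smallest range, and return one of those reports.
- **Rule II.** Return the report of the first reporting cell that every compatible $s\in\mathfrak S$ trusts.
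- **Rule III.** Return a median of all reports.

Ties are broken in a fixed order, and a rule returns zero when it is undefined. Only finitely many sets of cells are involved, so the rules are measurable.

## 3. LARGE SAMPLE PROPERTIES

Let $f_V$ be the density of $V$. Let $F(\cdot|v)$ and $f(\cdot|v)$ be the conditional distribution function and density of $U$. The constants $\tau,\alpha,\gamma,\bar s,L$ are known, and $L$ exceeds a constant depending only on $\tau$.

**Assumption 3.1.** The observations are i.i.d. from (1.1), and $F(0|v)=\tau\in(0,1)$.

**Assumption 3.2.** $L^{-1}\le f_V\le L$ on $[0,1]^D$.

**Assumption 3.3.** For all $u,u',v$,
$$f(u|v)\le L,\qquad f(0|v)\ge L^{-1},\qquad |f(u|v)-f(u'|v)|\le L|u-u'|^\gamma.$$
The function $\omega(v)=f_V(v)f(0|v)$ satisfies $\|\omega\|_{\gamma D}\le L$.

**Assumption 3.4.** $\|g_j\|_\alpha\le L$ for $j=0,\dots,p$, and $m\in\mathcal H(s)$ for some $s\in\mathfrak S$.

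Let $\mathcal P(\mathfrak S)$ be the set of laws satisfying these assumptions. Let $\mathcal P^\circ(\mathfrak S)$ be the subset with $f_V\equiv1$ and $f(0|\cdot)\equiv1$.

Assumption 3.3 quantifies the continuity in $u$ that Zhang (2017) assumes. That paper takes $f_V$ and $f(0|\cdot)$ to be Hölder of some order $\varrho\le1$, so our condition on $\omega$ is stronger when $\gamma>\varrho/D$. It is needed only for the upper bounds. The lower bounds hold on $\mathcal P^\circ(\mathfrak S)$, where both functions are known.

An estimator has the *oracle rate* if $(\hat T-T)/R_n^\circ$ is $O_P(1)$ uniformly over $\mathcal P(\mathfrak S)$. It has the *oracle property* if the bounded Lipschitz distance between the laws of $(\hat T-T)/R_n^\circ$ under $P$ and $P'$ tends to zero, uniformly over $P,P'\in\mathcal P^\circ(\mathfrak S)$ with the same structural part. Such pairs share every quantity that appears in the limit law of Zhang's Theorem 3.1. The definition requires neither normality nor efficiency.

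**THEOREM 3.1.** *There is $K<\infty$ such that the following hold for every nonempty family $\mathfrak S$ of profiles.*

*(i) Let $\hat T$ be Rule I with $k=\lceil\log n\rceil$ and $\sigma=\min\{\sigma_2,\alpha d\}-2L/k$, or zero if $\sigma\le0$. Then*
$$\sup_{P\in\mathcal P(\mathfrak S)}P\big\{|\hat T-T|>R_n(\sigma_2)(\log n)^K\big\}\to0 .$$

*(ii) With the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{\tilde T}\sup_{P\in\mathcal P^\circ(\mathfrak S)}P\big\{|\tilde T-T|\ge R_n(\sigma_2)(\log n)^{-K}\big\}\ge\tfrac12 .$$

*(iii) If $\sigma_2>\sigma_c$, then Rule I with a sufficiently large fixed $k$ and the same formula for $\sigma$ has the oracle rate.*

**THEOREM 3.2.** *Let $\mathfrak S$ be a nonempty family of profiles.*

*(i) If $\sigma_\infty>\sigma_c$, then Rule II with a sufficiently large fixed $k$ and $\sigma=\min\{\sigma_\infty,\alpha d\}-2L/k$ has the oracle rate and the oracle property. Uniformly over $\mathcal P(\mathfrak S)$,*
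$$\frac{\hat T-T-\mathrm{Bias}_n(a)}{v_n}\to^d\mathcal N(0,1),\qquad v_n^2=\frac{\tau(1-\tau)}n\int_A\frac{\varphi^2f_V}{\omega^2}.$$
*Here $A$ and $\varphi$ are those of the selected cell, and $\mathrm{Bias}_n(a)=O(R_n^\circ)$ depends on $P$ only through $a$.*

*(ii) If $\sigma_\infty<\sigma_c$, no estimator has both the oracle rate and the oracle property.*

For a single known profile, $\sigma_2=\sigma_\infty=\max s$. It is then enough that the local exponent exceed $\sigma_c$ at one point. With Lipschitz error densities, $\sigma_c=\alpha d/(2\alpha+2)<d/2$.

The lower bounds depend on the quantile restriction. Under a mean restriction and a uniform design, a bounded $m(Z)$ is independent of $(X,W)$ and can be absorbed into the noise without changing the rate.

## 4. THE MEDIAN RULE

Write $|\cdot|$ for Lebesgue measure, and define

$$\sigma^*(s)=\min\big\{\sigma\ge0:\ |\{s>\sigma\}|\le|\{s\le\sigma/2\}|\big\}.$$

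If $S$ is the value of $s$ at a uniformly distributed point, then $\sigma^*(s)$ is the lower median of the equal mixture of the laws of $S$ and $2S$.

The working exponent can be chosen by the method of Lepski (1990). Let $k=\lceil\log n\rceil$. For each $\sigma\in\{1/k,2/k,\dots\}\cap(0,\alpha d]$, form the interval of radius $\Lambda^6R_n(\sigma)$ around the output of Rule III. Starting from $[-L,L]$, intersect these intervals in increasing order of $\sigma$. Let $\hat T^*$ be the midpoint of the last nonempty intersection.

**THEOREM 4.1.** *Uniformly over all profiles $s$ and all $P\in\mathcal P(\{s\})$,*
$$P\big\{|\hat T^*-T|>\Lambda^7R_n(\sigma^*(s))\big\}\to0.$$

**COROLLARY 4.2.** *Let $\Psi:[0,1]\to[0,\bar s]$ be nondecreasing and $L/2$-Lipschitz. Let $\mathfrak S$ consist of all profiles for which $S$ has quantile function $\Psi$, and let $\sigma^*$ be their common value of $\sigma^*(s)$. Then*
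$$\sigma_2=\sigma^*,\qquad \sigma_\infty=\min\{\Psi(1),\,2\Psi(0)\}.$$
*Consequently $\hat T^*$ is minimax up to logarithms for every such $\Psi$. If $2\Psi(0)<\sigma_c<\sigma^*$, the oracle rate is attainable, but no estimator attaining it has the oracle property.*

**Example 4.1 (a smooth patch).** Suppose that $\Psi=s_0$ on $[0,1/2]$ and $\Psi(1)\ge2s_0$. Then $\sigma^*=2s_0$. A smooth patch of any fixed positive volume, at an unknown location, thus doubles the effective smoothness. Making the patch still smoother, or enlarging it up to half of the support, does not improve the exponent of the rate.

**Example 4.2 (uniformly distributed exponents).** Let $\Psi(t)=\bar st$ with $L\ge2\bar s$. Then $\sigma^*=2\bar s/3$ and $\sigma_\infty=0$. Take $\alpha=2$ and $\gamma=1$, so that $\sigma_c=d/3$. The coefficient $g(x_0)$ is estimable at rate $n^{-2/5}$ if $\bar s>d/2$, and is not if $\bar s<d/2$. For no $\bar s$ does an estimator with that rate have the oracle property.

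## 5. CONCLUSION

When the location of the smoothness of $m$ is unknown, the two properties sought by local partitioned quantile regression have different requirements. The oracle rate requires every *pair* of admissible profiles to share a region on which an accurate fit can be certified. The oracle property requires this of every *finite collection*.

Our results are uniform over classes, so they do not contradict limit theorems for a fixed distribution. The estimators are designed to establish attainability rather than for computation. We have not determined the logarithmic factors, the case $\sigma_\infty=\sigma_c$, or the effect of censoring.

## APPENDIX: Proofs

Throughout, $n$ is large. Unless stated otherwise, constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\tau,\alpha,\gamma,\bar s,L,p,d$. The norms $\|\cdot\|$ and $\|\cdot\|_A$ are Lebesgue $L^2$ norms, and $\langle\cdot\rangle$ is the average over $A$. The tuning parameters of Section 2 satisfy

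$$n\varepsilon^2=\ell^{-d}\ge\varepsilon^{-1/\alpha},\qquad r\le\varepsilon\le b,\qquad (nh)^{-1}\le r^2,\qquad h^{-\nu}r=R_n(\sigma). \tag{A.1}$$

By Assumptions 3.1 and 3.3, for $t$ in any fixed bounded interval,

$$t\{F(t|v)-\tau\}\asymp t^2,\qquad F(t|v)-\tau=f(0|v)t+O(|t|^{1+\gamma}). \tag{A.2}$$

**LEMMA A.1.** *Let $\mathcal N$ be a finite set of functions on $A\subset[0,1]^D$, bounded by a fixed constant. Let $\hat\phi$ minimize the check loss over $\mathcal N$, using the observations with $V_i\in A$. With probability at least $1-1/n$,*
$$\|\hat\phi-q\|_A^2\lesssim\min_{\phi\in\mathcal N}\|\phi-q\|_A^2+n^{-1}\log(n\,\#\mathcal N).$$

**Proof.** Let $d_\phi$ be the loss of $\phi$ minus that of $q$, multiplied by $1\{V\in A\}$. Then $|d_\phi|\le|\phi-q|1_A$. By (A.2),
$$\mathrm Ed_\phi=\int_Af_V(v)\int_0^{(\phi-q)(v)}\{F(t|v)-\tau\}\,dt\,dv\asymp\|\phi-q\|_A^2.$$
Hence $\mathrm{Var}(d_\phi)\lesssim\mathrm Ed_\phi$. By Bernstein's inequality and a union bound, with the stated probability every sample mean of $d_\phi$ is within $\frac12\mathrm Ed_\phi+O(n^{-1}\log(n\,\#\mathcal N))$ of its expectation. Now compare $\hat\phi$ with the best element of $\mathcal N$. ∎

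**LEMMA A.2.** *Let $P\in\mathcal P(\{s\})$ and let $C$ be a cell. There is an event of probability $1-O(\Lambda^{-2})$, determined by the first four blocks, on which the following hold.*

*(a) If $s_C\ge\sigma$, then $C$ reports.*

*(b) If $s_C\ge\sigma/2$ and $C$ reports, then*
$$\langle(\tilde q-q)^2\rangle\lesssim\Lambda^4\varepsilon^2,\qquad\langle(\hat\omega-\omega)^2\rangle\lesssim\Lambda^6b^{2\gamma}. \tag{A.3}$$
*In that case, conditionally on the first four blocks,*
$$\mathrm E\hat T_C=T+\mathrm{Bias}_n(a)+O\big(\Lambda^5(\varepsilon/b)R_n(\sigma)\big),\qquad \mathrm{Var}(\hat T_C)\lesssim k^dR_n(\sigma)^2,$$
*where $\mathrm{Bias}_n(a)=\int_A\varphi a-T=O(R_n(\sigma))$ is the same for all cells.*

**Proof.** *The test.* By (A.1), $\dim\mathcal F\lesssim\ell^{-d}$ and $\dim\mathcal F'\lesssim\ell^{-2d}$. By Taylor's theorem, $q$ is uniformly within $O(\varepsilon)$ of $\mathcal F$ if $s_C\ge\sigma$, and of $\mathcal F'$ if $s_C\ge\sigma/2$.

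Condition on the first block and put $\mu(v)=f_V(v)\{F((\hat q-q)(v)|v)-\tau\}$. Then $\hat S$ has mean $\bar S=\|\Pi\mu\|^2$. The variance formula for U-statistics gives
$$\mathrm{Var}(\hat S)\lesssim \bar S/n+\dim\mathcal F'/n^2\lesssim\bar S\varepsilon^2+\varepsilon^4.$$
By Chebyshev's inequality, with probability $1-O(\Lambda^{-2})$,
$$|\hat S-\bar S|\le\bar S/2+\Lambda^2\varepsilon^2/4. \tag{A.4}$$

The net in Step 1 has log-cardinality $O(\ell^{-d}\log n)$. If $s_C\ge\sigma$, Lemma A.1 therefore gives $\bar S\lesssim\|\hat q-q\|^2\lesssim\varepsilon^2\log n$. Together with (A.4), this proves (a).

In case (b), (A.4) gives $\bar S\le\frac52\Lambda^2\varepsilon^2$. Since $\hat q\in\mathcal F'$, (A.2) yields
$$\|\hat q-q\|^2\lesssim\int\mu(\hat q-q)=\int(\Pi\mu)(\hat q-q)+\int\mu(\Pi q-q)\lesssim(\bar S^{1/2}+\varepsilon)\|\hat q-q\|.$$
Thus $\|\hat q-q\|\lesssim\Lambda\varepsilon$.

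*Localization.* Let $\bar a=\int a\,dx\,dw$. By Jensen's inequality, $\|\hat m-m-\bar a\|_{L^2(C)}\lesssim\Lambda\varepsilon$. On $A$, the function $a-\bar a$ is uniformly within $O(r)$ of $\mathcal A$. Write $\Delta=\tilde q-q$. Lemma A.1 and (A.1) give
$$\|\Delta\|_A^2\lesssim h\Lambda^2\varepsilon^2+n^{-1}\log n\lesssim h\Lambda^2\varepsilon^2.$$
Since $|A|=hk^{-d}$ and $k^d\lesssim\Lambda$, the first part of (A.3) follows.

*The weights.* Before truncation, $\hat\omega$ has conditional mean $\Pi'\omega_b$, where
$$\omega_b(v)=\frac{f_V(v)}{2b}\int_{-b}^bf(\Delta(v)+u|v)\,du=\omega(v)+O(b^\gamma+|\Delta(v)|^\gamma).$$
The boxes have sides at most $b^{1/D}$, so $\langle(\Pi'\omega-\omega)^2\rangle\lesssim b^{2\gamma}$. There are $O(1/b)$ orthonormal basis functions, and each estimated coefficient has variance $O(1/(nb))$. The average variance over $A$ is thus $O(k^d/(nhb^2))=O(k^db^{2\gamma})$. Truncation does not increase the error. Therefore $\mathrm E\langle(\hat\omega-\omega)^2\rangle\lesssim\Lambda^4b^{2\gamma}$, and Markov's inequality completes (A.3).

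*The report.* Rescaling $I$ to unit length shows that
$$|\varphi|\lesssim h^{-\nu}/|A|,\qquad\int_A\varphi^2\asymp h^{-2\nu}/|A|. \tag{A.5}$$
This and (A.1) give the variance bound. Moreover $\int_A\varphi q=\int_A\varphi a$, which is the same for all cells and equals $T+O(h^{\alpha-\nu})$. By (A.2), the conditional mean satisfies
$$\mathrm E\hat T_C-\int_A\varphi q=\int_A\varphi\big\{\Delta(1-\omega/\hat\omega)+O(|\Delta|^{1+\gamma})\big\}.$$
By (A.3), (A.5) and Hölder's inequality, this is $O(h^{-\nu}\Lambda^5\varepsilon b^\gamma)$. Finally, $h^{-\nu}b^{1+\gamma}=R_n(\sigma)$. ∎

The remaining lemmas concern the lower bounds. Part (a) below is a classical property of B-splines (Schoenberg, 1946).

**LEMMA A.3.** *Let $N\ge2$ be an integer.*

*(a) For each $c\in\mathbb R$ there is a mean-zero probability law $\pi_{N,c}$ on $(\mathbb Z+c)\cap(-N/2,N/2)$ whose moments of order less than $N$ do not depend on $c$.*

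*(b) Let $\{B_j\}$ be a finite measurable partition of unity on $[0,1]^d$, with at most $4^d$ nonzero terms at each point. Put $H=8\cdot4^dN$ and $\delta=H^{-4^d}/16$. There are a measurable partition of unity $\{\bar B_j\}$, with $\bar B_j=0$ wherever $B_j=0$, and smooth functions $\Gamma_z$, measurable in $z$, such that*
$$|\Gamma_z(y)-y|\lesssim1,\qquad|\Gamma_z'|\lesssim1,\qquad|\Gamma_z''|\lesssim1/\delta.$$
*For all integers $\kappa_j$ with $|\kappa_j|\le N$, they satisfy*
$$\Big|y-\sum_j\kappa_jB_j(z)\Big|\le2\delta\ \Longrightarrow\ \Gamma_z(y)=\sum_j\kappa_j\bar B_j(z),\quad\Gamma_z'(y)=0. \tag{A.6}$$

**Proof.** (a) Let $\pi_N$ be the density of a sum of $N$ independent uniforms on $[-\frac12,\frac12]$. Give mass $\pi_N(y)$ to each $y\in\mathbb Z+c$. The Fourier transform $(\sin\pi t/\pi t)^N$ has a zero of order $N$ at every nonzero integer. So for $0\le l<N$, the continuous periodic function $c\mapsto\sum_{y\in\mathbb Z+c}y^l\pi_N(y)$ has only a constant Fourier coefficient. It therefore equals $\int y^l\pi_N(y)\,dy$.

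(b) By Dirichlet's simultaneous approximation theorem, there are integers $1\le M\le H^{4^d}$ and $p_j$ with $|MB_j(z)-p_j|\le1/H$ for all $j$. Take the least such $M=M(z)$. Then $p_j\ge0$, and $p_j=0$ if $B_j(z)=0$. Also $|\sum_jp_j-M|\le4^d/H<1$, so $\sum_jp_j=M$. Set $\bar B_j(z)=p_j/M$.

Fix a smooth $\Gamma$ that vanishes on $[-\frac14,\frac14]$ and satisfies $\Gamma(y+1)=\Gamma(y)+1$. Set $\Gamma_z(y)=\Gamma(My)/M$. The three bounds are immediate. Under the premise of (A.6),
$$\Big|My-\sum_j\kappa_jp_j\Big|\le2\delta M+4^dN/H\le\tfrac14,$$
which proves (A.6). ∎

Fix a smooth, compactly supported density $f_0$ that equals one near zero and whose distribution function satisfies $F_0(0)=\tau$. Our requirement on $L$ is that $L/2$ bound both $f_0$ and $|f_0'|$. Fix also a smooth function $\chi$ that equals one near zero and is supported where $f_0=1$.

**LEMMA A.4.** *Fix $J$ and put $K_0=2\cdot4^d+6$. Let $s^1,\dots,s^J$ be profiles with $\Phi(s^1,\dots,s^J)\le\sigma\le\bar s+1$. Let $a^\circ$ be a structural part satisfying Assumption 3.4 and*
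$$\sup|a^\circ|\le n^{-(1+\gamma)\sigma/(2\sigma+d)}(\log n)^{-K_0}.$$
*The profiles, $\sigma$ and $a^\circ$ may depend on $n$. There are laws $\mathbb M_{\mathbf u}$ for the whole sample, indexed by $\mathbf u\in[0,1]^J$, with the following properties.*

*(a) Let $t\in[0,1]$, and suppose that all coordinates of $\mathbf u$ except possibly the $i$th equal $t$. Then $\mathbb M_{\mathbf u}$ is within $o(1)$ in total variation, uniformly in $t$ and $\mathbf u$, of a mixture of laws $P^n$ in which every $P$ lies in $\mathcal P^\circ(\{s^i\})$ and has structural part $ta^\circ$.*

*(b) For any statistic $\Upsilon$ with $|\Upsilon|\le1$, the map $\mathbf u\mapsto\int\Upsilon\,d\mathbb M_{\mathbf u}$ is a polynomial whose second partial derivatives are $O(n\|a^\circ\|^2)$.*

**Proof.** In this proof put $N=\lceil2\log_2n\rceil$, $\ell=n^{-1/(2\sigma+d)}$ and $\epsilon=\ell^\sigma/N^2$. Then $n\epsilon^2\ell^d=N^{-4}$.

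*A partition of unity on two scales.* Take a smooth $B\ge0$, supported in $[-1,1]^d$, whose integer translates sum to one. Consider the functions $B(z/\ell-l)$, $l\in\mathbb Z^d$, that do not vanish identically on $[0,1]^d$. For each, choose a point $z_l\in[0,1]^d$ in its support.

If $\max_is^i(z_l)\le\sigma$, keep the function and call it a *coarse bump*. Otherwise the bound on $\Phi$ provides an $i$ with $s^i(z_l)\le\sigma/2$. In that case replace the function by the products $B(z/\ell-l)B(z/\ell^2-l')$, $l'\in\mathbb Z^d$, discarding those that vanish on $[0,1]^d$. Call these *fine bumps of colour $i$*.

The result is a partition of unity $\{B_j\}$ to which Lemma A.3(b) applies. It has $O(\ell^{-d})=O(n)$ coarse bumps, with supports of volume $O(\ell^d)$. It has $O(\ell^{-2d})$ fine bumps, with supports of volume $O(\ell^{2d})$. Put $u(j)=u_i$ if $B_j$ has colour $i$, and $u(j)=0$ if $B_j$ is coarse.

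*The distributions.* Let $\lambda(x,w)=a^\circ(x,w)/(\epsilon\delta)$. By the choice of $K_0$, we have $|\lambda|\le(\epsilon\delta)^\gamma/N$. Let $V$ be uniform. For $\xi$ with all $|\xi_j|\le N$, give $Y$ the conditional distribution function

$$F_{\xi,\mathbf u}(y|v)=F_0(y)+\epsilon\chi(y)\Big[\lambda\Gamma_z(y/\epsilon)-\sum_j\xi_jB_j(z)-\lambda\sum_j\{\xi_j+\delta u(j)\}\bar B_j(z)\Big]. \tag{A.7}$$

Its derivative is
$$p_{\xi,\mathbf u}=f_0+\epsilon\chi'[\cdots]+\chi\lambda\Gamma_z'(y/\epsilon).$$
The second term and its $y$-derivative are $O(|\lambda|+\epsilon N)=O(1/N)$. The third term is $O(|\lambda|)$ with Lipschitz constant $O(|\lambda|/(\epsilon\delta))$, so its $\gamma$-Hölder constant is $O(1/N)$. Thus $p_{\xi,\mathbf u}$ is a density, it is at least $1/2$ on the support of $\chi$, and its supremum and $\gamma$-Hölder constant in $y$ are at most $L$.

The density is affine in $(\xi,\mathbf u)$, with

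$$\dot p_j:=\frac{\partial p_{\xi,\mathbf u}}{\partial\xi_j}=-\epsilon\chi'(y)(B_j+\lambda\bar B_j),\qquad\frac{\partial p_{\xi,\mathbf u}}{\partial u_i}=-\chi'(y)\,a^\circ\sum_{j\text{ of colour }i}\bar B_j. \tag{A.8}$$

All these derivatives integrate to zero. Define $\mathbb M_{\mathbf u}$ as the mixture of $p_{\xi,\mathbf u}^{\otimes n}$ in which the coarse $\xi_j$ are independent with law $\pi_{N,0}$ and the fine $\xi_j$ are zero.

*Proof of (b).* Fix $\xi$. Let $S_i=\partial\log p_{\xi,\mathbf u}/\partial u_i$, which has mean zero and, by (A.8), variance $O(\|a^\circ\|^2)$. Write $O_l=(Y_l,V_l)$. A second derivative of the product density equals that density times $\sum_{l\ne l'}S_i(O_l)S_{i'}(O_{l'})$. This sum has second moment at most $2n^2\,\mathrm ES_i^2\,\mathrm ES_{i'}^2$. Apply the Cauchy–Schwarz inequality and average over $\xi$.

*A mixture inside the model.* Let $\mathbf u,t,i$ be as in (a). Draw the $\xi_j$ independently, using $\pi_{N,\delta t}$ for coarse bumps and $\pi_{2,\delta(t-u_i)}$ for bumps of colour $i$. Set $\xi_j=0$ for the other colours. In every case
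$$\xi_j+\delta u(j)=\kappa_j+\delta t$$
for an integer $\kappa_j$ with $|\kappa_j|\le N$.

Put $m=\epsilon\sum_j\xi_jB_j$ and $y^*=m+ta^\circ$. Then $y^*\to0$ uniformly, and $|y^*/\epsilon-\sum_j\kappa_jB_j|\le2\delta$. By (A.6) and (A.7),
$$F_{\xi,\mathbf u}(y^*|v)=\tau+y^*-m-\epsilon\lambda\delta t=\tau,\qquad p_{\xi,\mathbf u}(y^*|v)=1.$$
So (1.1) holds with structural part $ta^\circ$ and with $f(0|\cdot)\equiv1$.

It remains to check that $m\in\mathcal H(s^i)$. Fix a cube $Q$. If $Q$ meets the support of a coarse bump, then $s_Q^i\le\sigma+2L\ell$. By bounded overlap, the coarse part of $m$ then has $\|\cdot\|_{s^i_Q,Q}$-norm $O(\epsilon N\ell^{-\sigma-2L\ell})=O(1/N)$, because $\ell^{-\ell}$ is bounded. If $Q$ meets the support of a bump of colour $i$, then $s_Q^i\le\sigma/2+2L\ell$. The fine part then has norm $O(\epsilon\ell^{-\sigma-4L\ell})=O(1/N^2)$. A part whose supports miss $Q$ vanishes on $Q$. Hence every law in the mixture lies in $\mathcal P^\circ(\{s^i\})$.

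*Changing the coarse priors.* Replace $\pi_{N,\delta t}$ by $\pi_{N,0}$, one coordinate $j$ at a time. Condition on the other coordinates, and let $p_*$ be the density with $\xi_j=0$. Then $I_j=\int\dot p_j^2/p_*\lesssim\epsilon^2\ell^d$.

Expand the likelihood ratio $\prod_l\{1+\xi_j(\dot p_j/p_*)(O_l)\}$ over subsets of the observations. Distinct subsets give orthogonal terms under $p_*^{\otimes n}$. By Lemma A.3(a), the two priors give the same coefficient to every subset of size less than $N$. The squared $L^2(p_*^{\otimes n})$ distance between the two averaged ratios is therefore at most
$$4\sum_{l\ge N}\binom nlI_j^lN^{2l}\le4\sum_{l\ge N}(nI_jN^2)^l\lesssim4^{-N}\le n^{-4},$$
since $nI_jN^2=O(N^{-2})$. Each replacement costs $O(n^{-2})$ in total variation, and all of them together cost $O(1/n)$.

*Removing the fine coefficients.* Condition on the coarse coefficients, and now let $p_*$ be the density with all fine coefficients zero. For $j,j'$ of colour $i$, put $I_{jj'}=\int\dot p_j\dot p_{j'}/p_*$. Since $\sum_j|\dot p_j|\lesssim\epsilon|\chi'|$, we have $\sum_{j'}|I_{jj'}|\lesssim\epsilon^2\ell^{2d}$.

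Let $\xi'$ be an independent copy of $\xi$. The fine coordinates are independent, centred and bounded by one. By Hoeffding's lemma, one plus the chi-square divergence of the mixture from $p_*^{\otimes n}$ is
$$\mathrm E\Big(1+\sum_{j,j'}I_{jj'}\xi_j\xi'_{j'}\Big)^n\le\mathrm E\exp\Big(n\sum_{j,j'}I_{jj'}\xi_j\xi'_{j'}\Big)\le\exp\Big\{\frac{n^2}2\sum_j\Big(\sum_{j'}|I_{jj'}|\Big)^2\Big\}.$$
The last exponent is $O(n^2\epsilon^4\ell^{2d})=O(N^{-8})$. The two changes turn the mixture into $\mathbb M_{\mathbf u}$, which proves (a). ∎

Two further facts are used below. First, a profile varies by at most $L/k$ on a cell. By considering a cell that contains a maximizer in the definition of $\Phi$, we obtain

$$\Phi(s^1,\dots,s^J)\ge\sigma+2L/k\ \Longrightarrow\ \max_is_C^i\ge\sigma\ \text{ and }\ \min_is_C^i\ge\sigma/2\ \text{ for some cell }C. \tag{A.9}$$

If all these profiles are compatible, that cell reports and all of them trust it.

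Second, fix a smooth, compactly supported $\zeta$ with $\|\zeta\|_\alpha\le1$ and $\zeta^{(\nu)}(0)>0$. For $0<\beta\le1$, let $a_\beta(x,w)=\beta\zeta((x-x_0)/\beta^{1/\alpha})w_{j_0}$. This structural part satisfies Assumption 3.4, and

$$\sup|a_\beta|\le\beta,\qquad\|a_\beta\|^2\lesssim\beta^{2+1/\alpha},\qquad T(a_\beta)=\zeta^{(\nu)}(0)\beta^{1-\nu/\alpha}. \tag{A.10}$$

**Proof of Theorem 3.1.** *Parts (i) and (iii).* If $\sigma_2=0$, then (i) follows from $|T|\le L$. Otherwise $\sigma>0$ for large $k$. The events of Lemma A.2 hold for all cells with probability $1-O(k^d\Lambda^{-2})\to1$. On them the true profile is compatible.

Let $E$ be the largest error among the reports that the true profile trusts. These reports have range at most $2E$, and hence so do the reports trusted by the selected profile. By (A.9), the two sets share a report. Therefore $|\hat T-T|\le3E$.

In (i), Lemma A.2 and Chebyshev's inequality give $E\lesssim\Lambda^5R_n(\sigma)$ with probability tending to one uniformly. The exponent of $n$ in $R_n(\sigma)$ is Lipschitz in $\sigma$, and it is constant beyond $\sigma_c<\alpha d$. Thus $R_n(\sigma)\lesssim R_n(\sigma_2)$.

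In (iii), fix $k$ so large that $\sigma>\sigma_c$. Then $R_n(\sigma)=R_n^\circ$ and $\varepsilon/b$ is a negative power of $n$. Lemma A.2 gives $E=O_P(R_n^\circ)$ uniformly.

*Part (ii).* Suppose that two mixtures are $o(1)$ apart in total variation and that $T$ is constant within each. Then every estimator errs by at least half the difference of the two values, with probability at least $\frac12-o(1)$, under some law in one of the mixtures.

Put $\sigma=\sigma_2+1/\log n$ and choose $s^1,s^2\in\mathfrak S$ with $\Phi(s^1,s^2)\le\sigma$. Apply Lemma A.4 with $a^\circ=a_\beta$ and
$$\beta=n^{-(1+\gamma)\sigma/(2\sigma+d)}(\log n)^{-K_0}\asymp n^{-(1+\gamma)\sigma_2/(2\sigma_2+d)}(\log n)^{-K_0}.$$
Part (a) of that lemma applies to $\mathbf u=(0,1)$ twice, with $(i,t)=(2,0)$ and with $(i,t)=(1,1)$. So $\mathbb M_{(0,1)}$ is within $o(1)$ both of a mixture with target $0$ and of a mixture with target $T(a_\beta)$. This gives the bound for the second term of $r_n(\sigma_2)$.

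For the first term, take $V$ uniform, $m=0$ and $\beta=n^{-\alpha/(2\alpha+1)}/\log n$. The conditional distribution functions $F_0(y)$ and $F_0(y)-\chi(y)a_\beta(x,w)$ define laws in $\mathcal P^\circ(\mathfrak S)$ with structural parts $0$ and $a_\beta$. Their chi-square divergence is $O(\|a_\beta\|^2)=o(1/n)$, so their $n$-fold products are $o(1)$ apart. Now use (A.10). ∎

**Proof of Theorem 3.2.** (i) Fix $k$ so large that $\sigma>\sigma_c$, and work on the events of Lemma A.2. The compatible profiles, which include the true one, give finitely many distinct sets of trusted cells. Choose one compatible profile for each set and apply (A.9). This shows that Rule II is defined. The selected cell depends only on the first two blocks and is trusted by the true profile.

Condition on the first four blocks. By Lemma A.2, $\mathrm E\hat T=T+\mathrm{Bias}_n(a)+o(R_n^\circ)$. Both bounds in (A.3) tend to zero, and $\varphi^2\lesssim\langle\varphi^2\rangle$ by (A.5). Hence
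$$\mathrm{Var}(\hat T)=v_n^2(1+o(1)),\qquad v_n\asymp h^{-\nu}(nh)^{-1/2}=R_n^\circ,$$
with constants that may depend on $k$. Each term of the sum in Step 5, including its factor $1/n$, is $O(v_n(nh)^{-1/2})$. The Berry–Esseen theorem gives the uniform normal limit, and with it the oracle rate. On $\mathcal P^\circ(\mathfrak S)$, $v_n$ is the same for all cells and all laws. This gives the oracle property.

(ii) Suppose that $\hat T$ has both properties. Fix $s^1,\dots,s^J\in\mathfrak S$ with $\sigma:=\Phi(s^1,\dots,s^J)<\sigma_c$. For a constant $K_1$, let $\beta=K_1n^{-\alpha/(2\alpha+1)}$. Because $\sigma<\sigma_c$, Lemma A.4 applies to $a^\circ=a_\beta$ for large $n$. Define
$$\Upsilon=\min\big\{1,\max\{0,\,3\hat T/T(a_\beta)-1\}\big\},\qquad G_n(\mathbf u)=\int\Upsilon\,d\mathbb M_{\mathbf u}.$$
By (A.10), $T(a_\beta)=\zeta^{(\nu)}(0)K_1^{1-\nu/\alpha}R_n^\circ$. The oracle rate and Lemma A.4(a) therefore allow us to fix $K_1$ such that
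$$\liminf_n\{G_n(\mathbf 1)-G_n(\mathbf 0)\}\ge\tfrac12. \tag{A.11}$$

Under any law with structural part $ta_\beta$, the statistic $\Upsilon$ is the same bounded Lipschitz function of $(\hat T-T)/R_n^\circ$. Its Lipschitz constant does not depend on $t$ or $n$. Let $\mathbf e_i$ be the $i$th unit vector. The oracle property and Lemma A.4(a) give
$$G_n(t\mathbf 1+\eta\mathbf e_i)-G_n(t\mathbf 1)\to0\qquad\text{whenever }t,\,t+\eta\in[0,1].$$

By Lemma A.4(b) and (A.10), the second derivatives of $G_n$ are bounded uniformly in $n$. So, with a constant depending on $J$ and $K_1$,
$$G_n((t+\eta)\mathbf 1)-G_n(t\mathbf 1)=\sum_{i=1}^J\{G_n(t\mathbf 1+\eta\mathbf e_i)-G_n(t\mathbf 1)\}+O(\eta^2).$$
Take $1/\eta$ to be an integer and sum over $t=0,\eta,\dots,1-\eta$. Then $\limsup_n|G_n(\mathbf 1)-G_n(\mathbf 0)|=O(\eta)$. Letting $\eta\to0$ contradicts (A.11). ∎

**Proof of Theorem 4.1.** There are $O(\Lambda)$ pairs consisting of a cell and a grid value of $\sigma$. By Lemma A.2 and Chebyshev's inequality, the following holds for all of them with probability $1-O(1/\Lambda)$. Cells with $s_C\ge\sigma$ report, and reports from cells with $s_C\ge\sigma/2$ are within $\Lambda^6R_n(\sigma)$ of $T$.

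Consider a grid value with $\sigma':=\sigma+2L/k<\sigma^*(s)$. Then $|\{s>\sigma'\}|>|\{s\le\sigma'/2\}|$. Every cell that meets the first set has $s_C\ge\sigma$. Every cell with $s_C<\sigma/2$ lies inside the second set. So a strict majority of the reports are accurate, and the interval around their median contains $T$.

Let $\sigma''$ be the largest such grid value. The intersection is nonempty up to $\sigma''$, so $|\hat T^*-T|\le2\Lambda^6R_n(\sigma'')$. Since $\sigma''\ge\min\{\sigma^*(s),\alpha d\}-O(1/\log n)$, we have $R_n(\sigma'')\lesssim R_n(\sigma^*(s))$. If there is no such grid value, then $\sigma^*(s)=O(1/\log n)$. In that case $R_n(\sigma^*(s))\asymp1$ and $|\hat T^*-T|\le2L$. ∎

**Proof of Corollary 4.2.** Let $s,s'\in\mathfrak S$ and $\sigma=\Phi(s,s')$. Then $\{s>\sigma\}\subset\{s'\le\sigma/2\}$. Since $s$ and $s'$ have the same distribution, $\sigma\ge\sigma^*$.

Conversely, take $s(z)=\Psi(z_1)$ and $s'(z)=\Psi(1-z_1)$. If $\Psi(z_1)>\sigma^*$, then monotonicity and continuity give
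$$1-z_1<|\{\Psi>\sigma^*\}|\le|\{\Psi\le\sigma^*/2\}|,$$
so $\Psi(1-z_1)\le\sigma^*/2$. The same holds with $s$ and $s'$ interchanged. Hence $\Phi(s,s')\le\sigma^*$, and $\sigma_2=\sigma^*$.

Every profile in $\mathfrak S$ has minimum $\Psi(0)$ and maximum $\Psi(1)$. Evaluating at a maximizer of $s^1$ gives $\Phi(s^1,\dots,s^J)\ge\min\{\Psi(1),2\Psi(0)\}$. A single profile gives $\Phi=\Psi(1)$. Finally, the profiles
$$s^i(z)=\Psi\big(2\,\mathrm{dist}(z_1-i/J,\mathbb Z)\big),\qquad i=1,\dots,J,$$
belong to $\mathfrak S$ and give $\Phi\le2\Psi(1/J)$. Letting $J\to\infty$ proves the formula for $\sigma_\infty$. The remaining statements follow from Theorems 3.1, 3.2 and 4.1. ∎
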